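\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\Csim}{C_{\rm ID}^{\rm sim}}
\newcommand{\Nc}{N^{\rm comp}}
\newcommand{\Nq}{N^{\rm query}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{rem}[Theorem]{Remark}

\begin{document}

\title{Identification via Quantum Channels\\ with Partially Simultaneous Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
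The receiver of a quantum identification code tests one message or, if the
code is simultaneous, all messages with a single measurement. For the
noiseless qubit the two capacities are $2$ and $1$. We ask what happens when
$k$ messages have to be tested together. The question has two readings, with
different answers. If the tests are fixed in advance and any $k$ of them must
be jointly measurable, for a constant $k\geq2$, there is a sharp threshold:
with both errors equal to $\lambda\in(0,\frac12)$, the optimal rate of the
noiseless qubit is $1$ for $\lambda<\frac12(1-1/\sqrt k)$, and $2$ for
$\lambda>\frac12(1-1/\sqrt k)$. If instead the receiver chooses his
measurement after learning which $k=2^{\kappa n}$ messages to test, the
capacity of the noiseless qubit is $\max\{1,2-\kappa\}$. In this second model,
every finite-dimensional channel has capacity at most
$\max\{\Csim,C_E-\kappa\}$, where $\Csim$ is the simultaneous identification
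capacity and $C_E$ the entanglement-assisted capacity. The capacity equals
$C_E-\kappa$ whenever $\kappa<C_E-\log|A|$, with $A$ the input system. For any
classical-quantum channel $W$ in parallel with a noiseless $d$-level link, it
equals $C(W)+\log d+(\log d-\kappa)_+$ for all $\kappa\geq0$, and the strong
converse holds.
\end{abstract}

\section{Introduction}
In the identification problem of Ahlswede and Dueck \cite{AD}, the receiver
has one message in mind and asks only whether it was sent. The number of
messages can then be doubly exponential in the block length. L\"ober
\cite{Loeber} carried the problem over to quantum channels, where the tests
for different messages need not be jointly measurable. He called a code
\emph{simultaneous} if they are.

For classical-quantum channels (cq-channels) this distinction does not affect
the capacity \cite{Loeber,AW}. Boche, Deppe and Winter \cite{BDW} found the
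same in the presence of channel uncertainty and of a wiretapper. With quantum
inputs the situation changes. The noiseless qubit has identification capacity
$2$ \cite{Winter}, while Atif, Pradhan and Winter \cite{APW} proved that its
simultaneous capacity is $1$; see also \cite{CDBW}. Hayden and Winter
\cite{HW} achieved the entanglement-assisted capacity $C_E$ for channels of
low noise. Following the converse bounds of \cite{APW,YBD,Singh1}, Singh
\cite{Singh2} recently showed that no channel exceeds $C_E$.

These results concern a receiver who asks either one question or all of them.
Our starting point is a remark in \cite[Sec.~II]{BDW}: if the errors of a code
are at most $\lambda$, then its tests can be applied one after the other, and
on the order of $1/\lambda$ questions can be answered even though the code is
not simultaneous. Simultaneity thus comes in degrees, and we ask \emph{how
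much of it a code can have before the quantum advantage is lost}.

There are two ways to make this precise. In the first, every message has its
own fixed test, and any $k$ of these tests must be jointly measurable. For
general families of measurements this is strictly weaker than full joint
measurability \cite{KHF}. Nevertheless we show that, for the noiseless channel
and small errors, $k=2$ already removes the entire advantage. This strengthens
the converse of \cite{APW}. For every $k$ we also locate the error level at
which the advantage returns.

In the second, as in sequential decoding, the receiver is first told which $k$
messages are of interest and then chooses a measurement. Now exponentially
many questions can be afforded. For the noiseless channel, each unit of the
exponent $\kappa=\frac1n\log k$ costs one unit of rate until the simultaneous
capacity is reached, and further questions are free. Our upper bound holds for
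all channels and reduces to that of \cite{Singh2} at $\kappa=0$; our lower
bound reduces to the rate of \cite{HW}. The nearest classical models are
Ahlswede's $K$-identification and $K$-separation \cite{GTIT}, in which one
decision about a set of $K$ messages has to be correct. In our model each
answer only has to be correct on its own. This costs nothing on a classical
channel, so the loss we find is due to incompatibility alone.

Section~\ref{Basic} contains the definitions and the known results that we
use. Section~\ref{Fixed} treats fixed tests, and Section~\ref{Query} treats
measurements adapted to the questions. In Section~\ref{CQ} we return to
cq-channels, add a noiseless quantum link, and obtain the whole trade-off with
a strong converse. Section~\ref{Concl} states what remains open.

\section{Basic definitions and results}
\label{Basic}
All Hilbert spaces are finite dimensional, $\log$ is to base $2$, and
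$x_+=\max\{x,0\}$. A channel $\cN:A\to B$ is a completely positive trace
preserving map. Its adjoint is $\cN^*$, and its Choi operator is
$J(\cN)=\sum_{s,t}\kb st\otimes\cN(\kb st)$. We regard a cq-channel $W$ as the
channel that measures its input in a fixed basis and prepares $W(x)$ on
outcome $x$. The noiseless channel on $\CC^d$ is $\id_d$. A
\emph{Gaussian matrix} has independent, centred, circularly symmetric complex
Gaussian entries of variance $1$.

Let $U:A\to B\otimes E$ be a Stinespring isometry of $\cN$. For an input state
$\alpha$, let $\alpha_B,\alpha_E$ be the marginals of $U\alpha U^\dagger$, and
put
\[
 I_c(\alpha)=S(\alpha_B)-S(\alpha_E),\qquad I(\alpha)=S(\alpha)+I_c(\alpha).
\]
The entanglement-assisted capacity is $C_E(\cN)=\max_\alpha I(\alpha)$. It is
additive, and for a cq-channel it equals the transmission capacity $C(W)$
\cite{Wilde}. We also write $S_{\max}(\cN)=\max_\alpha S(\alpha_B)$.

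\subsection{Identification codes}
A \emph{test} is an operator $0\leq D\leq\1$. Tests $D_1,\dots,D_k$ are
\emph{compatible} if there is a POVM $(M_y)_{y\in\{\pm1\}^k}$ with
$D_a=\sum_{y:y_a=1}M_y$ for all $a$. On a given space, the compatible
$k$-tuples form a compact convex set.

\begin{Definition}
An \emph{$(n,N,\lambda_1,\lambda_2)$ ID-code} for $\cN$ consists of states
$\pi_i$ on $A^{\otimes n}$ and tests $D_i$ on $B^{\otimes n}$, $i\in[N]$, such
that the outputs $\rho_i=\cN^{\otimes n}(\pi_i)$ satisfy
\begin{equation}\label{errors}
 \tr\rho_jD_j\geq1-\lambda_1,\qquad \tr\rho_iD_j\leq\lambda_2\quad(i\neq j).
\end{equation}
The code is \emph{simultaneous} if all its tests are compatible, and
\emph{$k$-compatible} if any $k$ or fewer of them are. The largest sizes of
such codes are denoted $N_{\rm sim}(n,\lambda_1,\lambda_2)$ and
$\Nc_k(n,\lambda_1,\lambda_2)$.
\end{Definition}

\begin{Definition}
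An \emph{$(n,N,\lambda_1,\lambda_2)$ $k$-query code} consists of states
$\pi_i$, $i\in[N]$, and, for every $\cQ\subset[N]$ with $|\cQ|\leq k$, of
compatible tests $(D^\cQ_j)_{j\in\cQ}$ that satisfy (\ref{errors}) for all
$j\in\cQ$ and all $i\in[N]$. The largest size is denoted
$\Nq_k(n,\lambda_1,\lambda_2)$. For $\kappa\geq0$ we define
\[
 C_\kappa(\cN)=\inf_{\lambda>0}\liminf_{n\to\infty}\frac1n
   \log\log\Nq_{\lceil2^{\kappa n}\rceil}(n,\lambda,\lambda).
\]
\end{Definition}

The sender does not know $\cQ$, and her message need not belong to it. We
read $\log\log1$ as $0$. A simultaneous code is $k$-compatible, a
$k$-compatible code is a $k$-query code, and a $1$-query code is just an
ID-code. Thus $C_0=C_{\rm ID}$ is the usual identification capacity. The
capacity $\Csim$ is defined in the same way from $N_{\rm sim}$.

\begin{Theorem}[\cite{Loeber,Winter,APW}]\label{known}
For every channel, $C(\cN)\leq\Csim(\cN)\leq\log|A|$. Furthermore,
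$C_{\rm ID}(\id_d)=2\log d$.
\end{Theorem}

\subsection{Nets for the output states}
An \emph{$\epsilon$-net} for a set of states is a set of states that comes
within trace norm $\epsilon$ of each of its elements. The next lemma is due to
Singh \cite[Thm.~2.10 and Lemma~3.2]{Singh2}. Since we need it for nets rather
than for codes, we give the short argument.

\begin{Lemma}[\cite{Singh2}]\label{net}
Let $\Phi:A\to B$ be a channel with $J(\Phi)\leq\1\otimes Y$. Its output
states have an $\epsilon$-net of size $\nu$ with
$\ln\nu\leq c\,\epsilon^{-2}\ln(2|A|)\tr Y$, where $c$ is universal.
\end{Lemma}
\begin{IEEEproof}
We may assume $Y=\sum_sy_s\kb ss>0$. Give the Hermitian operators the
Euclidean norm $(\tr YH^2)^{1/2}$. An orthonormal basis $(H_m)$ consists of
$\kb ss/\sqrt{y_s}$ and, for $s<t$, of $(\kb st+\kb ts)/\sqrt{y_s+y_t}$ and
$i(\kb st-\kb ts)/\sqrt{y_s+y_t}$. For Hermitian $X$ put
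$v(X)=(\tr H_mX)_m$. Since $\|H\|\leq1$ implies $\tr YH^2\leq\tr Y$, we have
$\|X\|_1\leq\sqrt{\tr Y}\,|v(X)|$.

The block matrix $F$ with blocks $F_{st}=\Phi^*(\kb st)$ is the transpose of
$J(\Phi)$, up to the order of the factors. So $0\leq F\leq Y\otimes\1$, and
hence $F(Y^{-1}\otimes\1)F\leq F$. Therefore
\[
 \sum_m\Phi^*(H_m)^2=\sum_{s,t}\frac{2F_{st}F_{ts}}{y_s+y_t}
 \leq2\sum_{s,t}\frac{F_{st}F_{ts}}{y_t}\leq2\sum_sF_{ss}=2\cdot\1 .
\]
For independent standard real Gaussians $g_m$, the bound on matrix Gaussian
series \cite[Thm.~4.1.1]{Tropp} gives
$\EE\|\sum_mg_m\Phi^*(H_m)\|\leq2\sqrt{\ln(2|A|)}$. This bounds the Gaussian
width $w$ of the set of all $v(\Phi(\pi))$. By Sudakov's inequality \cite{LT},
an $r$-separated subset has at most $\exp(c'w^2/r^2)$ points. Take a maximal
one for $r=\epsilon/\sqrt{\tr Y}$.
\end{IEEEproof}

\begin{Theorem}[{\cite[Thm.~8]{FWTB}}]\label{AEP}
For every channel $\cN$, all $\epsilon,\delta>0$ and all large $n$, there are a
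channel $\Phi_n$ and an operator $Y$ with
$\|\Phi_n-\cN^{\otimes n}\|_\diamond\leq\epsilon$, $J(\Phi_n)\leq\1\otimes Y$
and $\tr Y\leq2^{n(C_E(\cN)+\delta)}$.
\end{Theorem}

Let $\nu_n(\epsilon)$ be the least size of an $\epsilon$-net for the outputs of
$\cN^{\otimes n}$. The last two results give, for all $\epsilon,\delta>0$ and
large $n$,
\begin{equation}\label{cover}
 \log\nu_n(\epsilon)\leq2^{n(C_E(\cN)+\delta)}.
\end{equation}
The outputs of an ID-code are pairwise at least $2(1-\lambda_1-\lambda_2)$
apart in trace norm. So (\ref{cover}) contains the converse of \cite{Singh2}:
for $\lambda_1+\lambda_2<1$, no rate above $C_E(\cN)$ is achievable.

\section{Identification with $k$-wise compatible tests}
\label{Fixed}
Any tests become compatible if their outcomes are flipped often enough. We
show that for the noiseless channel, boundary cases aside, no code of rate
above $\log d$ achieves $k$-compatibility with smaller errors than this.

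\begin{Definition}
Let $\Gamma_k$ be the set of pairs $\lambda_1,\lambda_2\geq0$ with
$\lambda_1+\lambda_2\leq1$ such that, for all projectors $P_1,\dots,P_k$ on any
finite-dimensional space, the tests $(1-\lambda_1)P_a+\lambda_2(\1-P_a)$,
$a\in[k]$, are compatible.
\end{Definition}

The set $\Gamma_k$ is an intersection of closed sets, hence closed. Every test
is a mixture of projectors, so the $P_a$ may be replaced by arbitrary tests.
We will also use the following observation.
\begin{itemize}
\item[(F)] If $0\leq p\leq p'\leq q'\leq q\leq1$, then randomly flipping the
outcome turns the test $qP+p(\1-P)$ into $q'P+p'(\1-P)$. This preserves
compatibility.
\end{itemize}
Indeed, there is an affine map $f$ of slope in $[0,1]$ with $f(p)=p'$ and
$f(q)=q'$, and it maps $[0,1]$ into itself. Answer ``yes'' with probability
$f(1)$ after a ``yes'', and with probability $f(0)$ after a ``no''.

The constant in the next statement is known \cite{KHF,BN}.

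\begin{Proposition}\label{Gamma}
Let $k\geq2$ and $\lambda_k^*=\frac12(1-1/\sqrt k)$. Every point of $\Gamma_k$
satisfies $\lambda_1+\lambda_2\geq2\lambda_k^*$. Every pair with
$\lambda_1,\lambda_2\geq\lambda_k^*$ and $\lambda_1+\lambda_2\leq1$ lies in
$\Gamma_k$.
\end{Proposition}
\begin{IEEEproof}
Put $R_a=2P_a-\1$. The operators
$M_y=2^{-k-1}(\1+k^{-1/2}\sum_ay_aR_a)^2$ form a POVM with
$\sum_yy_aM_y=R_a/\sqrt k$. Thus $(\lambda_k^*,\lambda_k^*)\in\Gamma_k$, and (F)
gives the second claim. For the first, choose pairwise anticommuting $R_a$ on
some $\CC^m$. They are traceless, and $\|\sum_ay_aR_a\|=\sqrt k$. A joint POVM
satisfies
$\sum_yy_aM_y=(\lambda_2-\lambda_1)\1+(1-\lambda_1-\lambda_2)R_a$, so
\[
 km(1-\lambda_1-\lambda_2)=\sum_y\tr M_y\sum_ay_aR_a\leq m\sqrt k .
\]
This is the first claim.
\end{IEEEproof}

\begin{Theorem}[Dichotomy]\label{dich}
Fix $k\geq2$ and $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. For a
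channel $\cN$, let $r_n=\frac1n\log\log\Nc_k(n,\lambda_1,\lambda_2)$.
\begin{enumerate}
\item If $(\lambda_1,\lambda_2)$ is in the interior of $\Gamma_k$, then
 $\liminf r_n\geq C_{\rm ID}(\cN)$.
\item If $(\lambda_1,\lambda_2)\notin\Gamma_k$, then
 $\limsup r_n\leq\min\{\log|A|,S_{\max}(\cN)\}$.
\end{enumerate}
For $\cN=\id_d$ the limit exists in both cases, and equals $2\log d$ and
$\log d$ respectively. In particular, for $\id_d$,
\[
 \lim_{n\to\infty}\frac1n\log\log\Nc_k(n,\lambda,\lambda)=
 \begin{cases}
  \log d&\text{if }0<\lambda<\lambda_k^*,\\
  2\log d&\text{if }\lambda_k^*<\lambda<\frac12.
 \end{cases}
\]
\end{Theorem}

The converse rests on the following lemma. It says that the tests of a large
code can imitate \emph{any} configuration of projectors in a small dimension.

\begin{Lemma}\label{imitate}
Let $\rho_i$ and $D_i$, $i\in[N]$, be states and tests on $\CC^b$ that satisfy
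(\ref{errors}), and suppose that any $k$ or fewer of the $D_i$ are compatible.
Let $\epsilon>0$ with $\lambda_1+\lambda_2+2\epsilon\leq1$, and assume
\begin{equation}\label{large}
 \epsilon\ln N\geq mb\ln(1+64/\epsilon^2)+\ln2 .
\end{equation}
Then for all projectors $P_1,\dots,P_k$ on $\CC^m$, the tests
$(1-\lambda_1-\epsilon)P_a+(\lambda_2+\epsilon)(\1-P_a)$ are compatible.
\end{Lemma}
\begin{IEEEproof}
We map $\CC^m$ at random into the support of a random code state. For each $a$
we then guess the message from the image of the range of $P_a$. The guess will
usually be wrong, and its test will accept this part of the image and reject
the rest.

Let $L$ be uniform on $[N]$, and let $Z,Z_1,\dots,Z_k$ be $b\times m$ Gaussian
matrices, all independent. With $t=\epsilon/8$, put
\[
 G=\rho_L^{1/2}Z,\qquad Y_a=(G+tb^{-1/2}Z_a)P_a .
\]
For every operator $X$ on $\CC^b$,
\begin{equation}\label{gauss}
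 \EE[G^\dagger XG\mid L]=(\tr\rho_LX)\,\1 .
\end{equation}
Using fresh randomness, draw $L_a$ from the posterior distribution of $L$ given
$Y_a$. Then $(L_a,Y_a)$ and $(L,Y_a)$ have the same law. Define
\[
 T_a=\EE\,G^\dagger D_{L_a}G .
\]

1. \emph{The $T_a$ are compatible.} For each tuple $\ell\in[N]^k$ fix a joint
POVM $(M^\ell_y)$ of $D_{\ell_1},\dots,D_{\ell_k}$; repeated indices are
handled by copying outcomes. Since $\EE\,G^\dagger G=\1$ by (\ref{gauss}), the
operators $\EE\,G^\dagger M_y^{(L_1,\dots,L_k)}G$ form a POVM on $\CC^m$. Its
marginals are the $T_a$.

2. \emph{The form of $T_a$.} Given $L$, the matrix $G(\1-P_a)$ is centred and
independent of $(GP_a,Y_a,L_a)$. Hence $P_aT_a(\1-P_a)=0$, and
\[
 (\1-P_a)T_a(\1-P_a)=p_a(\1-P_a),\qquad p_a=\EE\tr\rho_LD_{L_a}.
\]
If a unitary $V$ commutes with $P_a$, then $(GV,Y_aV)$ has the same law as
$(G,Y_a)$. Moreover, the posterior of $L$ depends on $Y_a$ only through
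$Y_aY_a^\dagger$. Thus $V^\dagger T_aV=T_a$ for all such $V$, and so
$T_a=q_aP_a+p_a(\1-P_a)$ for some $q_a\in[0,1]$. If $P_a=0$ we take $q_a=1$.

3. \emph{The bound on $p_a$.} Let $s$ be the rank of $P_a$. In an orthonormal
basis of its range, $Y_a$ consists of $s$ columns. Given $L$, they are
independent Gaussian vectors with covariance $\rho_L+t^2\1/b$. This covariance
has trace $1+t^2$ and is at least $t^2\1/b$. So the differential entropies, in
nats, satisfy
\[
 h(Y_a)\leq sb\ln\frac{\pi e(1+t^2)}{b},\qquad
 h(Y_a|L)\geq sb\ln\frac{\pi et^2}{b}.
\]
Hence $I(L:Y_a)\leq mb\ln(1+t^{-2})$. Fano's inequality and (\ref{large}) give
$\Pr\{L_a=L\}\leq\epsilon$, and therefore $p_a\leq\lambda_2+\epsilon$.

4. \emph{The bound on $q_a$.} Let $s\geq1$. For a random matrix $X$ define the
norm $[X]=(\EE\tr X^\dagger X/s)^{1/2}$, and put $F_i=(\1-D_i)^{1/2}$. We have
$[Y_a-GP_a]=t$, and $[F_LGP_a]\leq\sqrt{\lambda_1}$ by (\ref{gauss}). Since
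$(L_a,Y_a)$ and $(L,Y_a)$ have the same law,
\[
 \sqrt{1-q_a}=[F_{L_a}GP_a]\leq[F_{L_a}Y_a]+t=[F_LY_a]+t
 \leq\sqrt{\lambda_1}+2t .
\]
Thus $1-q_a\leq\lambda_1+8t=\lambda_1+\epsilon$. Now apply (F) to each $T_a$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{dich}]
For the direct part, choose $\eta>0$ with
$(\lambda_1',\lambda_2')=(\lambda_1-\eta,\lambda_2-\eta)\in\Gamma_k$. Take any
ID-code with both errors at most $\eta$, and replace $D_i$ by
$(1-\lambda_1')D_i+\lambda_2'(\1-D_i)$. The new code is $k$-compatible and has
errors at most $\lambda_1$ and $\lambda_2$.

We turn to the converse. Since $\Gamma_k$ is closed, there is $\epsilon>0$ with
$\lambda_1+\lambda_2+4\epsilon\leq1$ and
$(\lambda_1+2\epsilon,\lambda_2+2\epsilon)\notin\Gamma_k$. This is witnessed by
projectors on some $\CC^m$. By Lemma~\ref{imitate}, every $k$-compatible family
on $\CC^b$ with errors $\lambda_1+\epsilon$ and $\lambda_2+\epsilon$ has
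\begin{equation}\label{linear}
 \ln N\leq c(k,\lambda_1,\lambda_2)\,b .
\end{equation}
Applied to the states $\pi_i$ and the tests $(\cN^{\otimes n})^*(D_i)$, this
gives the bound $\log|A|$.

For the other bound, let $\sigma$ be an output of $\cN$ of maximal entropy. By
first-order optimality, every output $\rho$ is supported within the support of
$\sigma$, and $-\tr\rho\log\sigma\leq S_{\max}$. Measure the $n$ output systems
one by one in an eigenbasis of $\sigma$. Conditioned on the earlier outcomes,
the next system is again in an output state of $\cN$. Let $\Pi$ project onto
the eigenvalues of $\sigma^{\otimes n}$ that are at least
$2^{-n(S_{\max}+\delta)}$. Azuma's inequality gives $\tr\rho_i\Pi\to1$,
uniformly over all inputs. The tests $\Pi D_i\Pi$ on the range of $\Pi$ are
still $k$-compatible. By the gentle measurement lemma \cite{Wilde}, passing to
the normalised states $\Pi\rho_i\Pi/\tr\rho_i\Pi$ changes the errors by $o(1)$.
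So (\ref{linear}) applies with $b\leq2^{n(S_{\max}+\delta)}$, for every
$\delta>0$.

For $\id_d$, the matching bounds come from Theorem~\ref{known} and
(\ref{cover}). The last formula follows from Proposition~\ref{Gamma}.
\end{IEEEproof}

\begin{rem}
For $k=2$ the threshold is $\sin^2(\pi/8)\approx0.146$. Below it, every long
code of rate bounded away from $1$ from above for the noiseless qubit contains
two incompatible tests. Since $\lambda_k^*\to\frac12$, the theorem also
contains the strong converse for simultaneous codes over $\id_d$.
\end{rem}

\section{Identification with announced questions}
\label{Query}
We now let the measurement depend on the set of messages to be tested.

\begin{Theorem}\label{trade}
For every channel $\cN$ and every $\kappa\geq0$,
\begin{equation}\label{upper}
 \Csim(\cN)\leq C_\kappa(\cN)\leq\max\{\Csim(\cN),\,C_E(\cN)-\kappa\}.
\end{equation}
For every input state $\alpha$ with $I_c(\alpha)>\kappa$,
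\begin{equation}\label{lower}
 C_\kappa(\cN)\geq I(\alpha)-\kappa .
\end{equation}
\end{Theorem}

\begin{Corollary}\label{single}
If $0\leq\kappa<C_E(\cN)-\log|A|$, then $C_\kappa(\cN)=C_E(\cN)-\kappa$. If
$C(\cN)=\log|A|$, then $C_\kappa(\cN)=\max\{\log|A|,C_E(\cN)-\kappa\}$ for all
$\kappa\geq0$.
\end{Corollary}
\begin{IEEEproof}
A maximiser $\alpha$ of $I$ has $I_c(\alpha)=C_E-S(\alpha)\geq C_E-\log|A|$.
Combine Theorems~\ref{trade} and~\ref{known}.
\end{IEEEproof}

For example, the qubit channel with phase flip probability $p$ has
$C_\kappa=\max\{1,2-h_2(p)-\kappa\}$ for all $\kappa\geq0$, where $h_2$ is the
binary entropy. The qubit channel with erasure probability $p<\frac12$ has
$C_\kappa=2-2p-\kappa$ for $\kappa<1-2p$.

The first inequality in (\ref{upper}) holds by definition. We prove the other
two claims in turn.

\subsection{Direct part}
We use random mixed states, as in \cite{Winter}, and the typical subspaces of
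\cite{HW}. The new difficulty is that \emph{every} set $\cQ$ must be decodable.
We therefore ask only that overlaps be small on average along each list of
messages. This holds with probability high enough for a union bound, and the
decoder can be built from it.

1. \emph{The random code.} Fix $\eta\in(0,1)$ and $\delta>0$ with
$2\delta<I_c(\alpha)-\kappa$. Put $k=\lceil2^{\kappa n}\rceil$ and
\[
 d_A=2^{n(S(\alpha)-\delta)},\qquad d_B=2^{n(S(\alpha_B)-\delta)},\qquad
 d_E=2^{n(S(\alpha_E)+\delta)} .
\]
Let $\Pi_A,\Pi_B,\Pi_E$ be the $\delta$-typical projectors of the $n$-th tensor
powers of $\alpha,\alpha_B,\alpha_E$. Set
$\tau=\Pi_A\alpha^{\otimes n}\Pi_A$, $T=(\Pi_B\otimes\Pi_E)U^{\otimes n}$ and
$\omega=T\tau T^\dagger$. Then
\[
 \tau\leq\1/d_A,\qquad\omega_B\leq\1/d_B,\qquad\tr\Pi_E\leq d_E,\qquad
 1\geq\tr\tau\geq\tr\omega\to1 .
\]
Choose
\[
 r=\Bigl\lfloor\frac{\eta d_B}{8kd_E}\Bigr\rfloor,\qquad
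 N=\bigl\lfloor\exp(\eta d_Ar/8)\bigr\rfloor .
\]
Since $S(\alpha)\geq I_c(\alpha)$, both $d_A$ and $r$ grow exponentially, and
$\frac1n\log\log N\to I(\alpha)-\kappa-3\delta$. Let $Z_1,\dots,Z_N$ be
independent $|A|^n\times r$ Gaussian matrices, and define
\[
 G_i=r^{-1/2}\tau^{1/2}Z_i,\qquad
 \pi_i=\frac{G_iG_i^\dagger}{\tr G_iG_i^\dagger},\qquad
 X_i=TG_i,\qquad \widetilde\rho_i=\tr_EX_iX_i^\dagger .
\]
Each $\widetilde\rho_i$ has rank at most $d_Er$. For a list of messages, let
$\Pi(i_1,\dots,i_l)$ project onto the sum of the supports of
$\widetilde\rho_{i_1},\dots,\widetilde\rho_{i_l}$. For the empty list it is
$0$.

2. \emph{Overlaps along a list.} Let $\Pi$ be a fixed projector of rank at most
$2kd_Er$. Then $\tr\widetilde\rho_i\Pi=r^{-1}\tr Z_i^\dagger FZ_i$, where
$F=\tau^{1/2}T^\dagger(\Pi\otimes\1)T\tau^{1/2}$ satisfies $0\leq F\leq\1/d_A$
and $\tr F=\tr\omega_B\Pi\leq\eta/4$. Put $\theta=d_Ar/2$. Using
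$-\ln(1-x)\leq2x$ on $[0,\frac12]$, we get
\[
 \EE\exp(\theta\tr\widetilde\rho_i\Pi)=\det(\1-d_AF/2)^{-r}
 \leq\exp(\theta\eta/2).
\]
For distinct $i_1,\dots,i_s$ with $s\leq2k$, apply this successively, each time
conditioning on the earlier members of the list. Markov's inequality gives
\[
 \Pr\Bigl\{\sum_{l=1}^s\tr\widetilde\rho_{i_l}\Pi(i_1,\dots,i_{l-1})>\eta s\Bigr\}
 \leq\exp(-\eta d_Ars/4).
\]
There are at most $N^s$ lists of length $s$. So the probability that this event
occurs for some list is at most $\sum_{s\geq1}\exp(-\eta d_Ars/8)$, which tends
to $0$.

The numbers $\tr G_iG_i^\dagger$ and $\tr X_iX_i^\dagger$ have means $\tr\tau$
and $\tr\omega$, and variances at most $1/r$. Their difference is
$\|U^{\otimes n}G_i-X_i\|_2^2$. It follows that
\begin{equation}\label{close}
 \bigl\|U^{\otimes n}\pi_i(U^{\otimes n})^\dagger-X_iX_i^\dagger\bigr\|_1\to0
 \quad\text{in probability.}
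\end{equation}
With probability tending to $1$, at least half of the messages therefore have
$\|\rho_i-\widetilde\rho_i\|_1\leq\eta$. Fix a realisation with both
properties and discard the other messages. For the remaining ones,
$\tr\rho_i\Pi(i)\geq1-\eta$, and every list of $s\leq2k$ distinct messages
satisfies
\begin{equation}\label{list}
 \sum_{l=1}^s\tr\rho_{i_l}\Pi(i_1,\dots,i_{l-1})\leq2\eta s .
\end{equation}

3. \emph{Enlarging the set of questions.} Given $\cQ$ with $|\cQ|\leq k$, list
its elements in any order. As long as some message $i$ outside the list has
$\tr\rho_i\Pi(\text{list})>4\eta$, append it. After $k$ such steps the sum in
(\ref{list}) would exceed $4\eta k$ with $s\leq2k$, which is impossible. So the
process ends with a set $\cQ'\supset\cQ$ of fewer than $2k$ messages, and
\begin{equation}\label{outside}
 \tr\rho_i\Pi(\cQ')\leq4\eta\qquad\text{for all }i\notin\cQ' .
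\end{equation}

4. \emph{The measurement.} Take any probability distribution on $\cQ'$, and
order $\cQ'$ as $i_1,\dots,i_u$ so that the probabilities satisfy
$p_1\geq\dots\geq p_u$. Put $p_{u+1}=0$. The projectors
$\Lambda_{i_l}=\Pi(i_1,\dots,i_l)-\Pi(i_1,\dots,i_{l-1})$ sum to $\Pi(\cQ')$.
Their errors satisfy
\[
 e_l=1-\tr\rho_{i_l}\Lambda_{i_l}\leq\eta+\tr\rho_{i_l}\Pi(i_1,\dots,i_{l-1}).
\]
By (\ref{list}) and summation by parts,
\[
 \sum_lp_le_l=\sum_{s=1}^u(p_s-p_{s+1})\sum_{l\leq s}e_l\leq3\eta .
\]
The minimax theorem now yields positive operators $(\Lambda_i)_{i\in\cQ'}$ with
sum $\Pi(\cQ')$ and $\tr\rho_i\Lambda_i\geq1-3\eta$ for \emph{every}
$i\in\cQ'$. Complete them to a POVM with $\1-\Pi(\cQ')$, and set
$D_j^\cQ=\Lambda_j$ for $j\in\cQ$.

If the message lies in $\cQ'$, the outcome equals it with probability at least
$1-3\eta$. Otherwise, by (\ref{outside}), the additional outcome occurs with
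probability at least $1-4\eta$. In both events all answers are correct. As
$\eta$ and $\delta$ can be taken arbitrarily small, (\ref{lower}) follows.
\hfill$\blacksquare$

\begin{rem}\label{secret}
These codes have two further properties. First, all $k$ answers are correct
\emph{together} with high probability, which is the criterion used for
sequential decoding in \cite{BDW}. Second, as in \cite{HW}, they can be chosen
secret from a wiretapper who holds $E$. For a centred complex Gaussian vector
$x$ with covariance $\omega$, Wick's formula gives
$\EE\|\tr_Bxx^\dagger-\omega_E\|_2^2=\tr\omega_B^2\leq1/d_B$. Now
$X_iX_i^\dagger$ is an average of $r$ independent copies of $xx^\dagger$, so
\[
 \EE\|\tr_BX_iX_i^\dagger-\omega_E\|_1\leq\sqrt{d_E/(d_Br)}\to0 .
\]
By (\ref{close}), in step 2 we may also discard all messages whose state on
$E^{\otimes n}$ is not $\eta$-close to $\omega_E$. Any two remaining messages
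then give the wiretapper states at trace distance at most $\eta$. This is the
secrecy condition of \cite{BDW}.
\end{rem}

\subsection{Converse}
We show that every $k$-query code contains a large subcode which has a
simultaneous decoder. The first lemma finds a subcode whose states are nearly
dominated by a multiple of one state.

\begin{Lemma}\label{local}
Let $0<\epsilon\leq1$, and let $K\geq1$ be an integer. Suppose that the convex
hull of the states $\rho_1,\dots,\rho_N$ has an $(\epsilon^2/16)$-net of size
$\nu$. Then there are a state $\omega$ and a set $\cI\subset[N]$ with
$|\cI|\geq\frac14\nu^{-2/K}N$ such that each $i\in\cI$ admits an operator
$\widehat\rho_i$ with
\begin{equation}\label{dom}
 0\leq\widehat\rho_i\leq K\omega,\qquad
 \|\rho_i-\widehat\rho_i\|_1\leq\epsilon .
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Draw $i_1,\dots,i_K$ independently and uniformly, and let
$\bar\rho=\frac1K\sum_l\rho_{i_l}$. For some point $\omega$ of the net, the
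event $\|\bar\rho-\omega\|_1\leq\epsilon^2/16$ has probability at least
$1/\nu$. Let $\cI$ consist of all $i$ that admit (\ref{dom}) for this $\omega$.

Suppose that the event occurs. The state
$\frac1K\sum_l\kb ll\otimes\rho_{i_l}$ extends $\bar\rho$. By Uhlmann's
theorem, $\omega$ has an extension whose fidelity with this state is
$F(\bar\rho,\omega)$. Dephasing the first register does not decrease the
fidelity. It produces a state $\frac1K\sum_l\kb ll\otimes\sigma_l$ with
$\sigma_l\geq0$ and $\sum_l\sigma_l=K\omega$. The Fuchs--van de Graaf
inequalities give
\[
 \frac1K\sum_l\|\rho_{i_l}-\sigma_l\|_1
 \leq2\sqrt{\|\bar\rho-\omega\|_1}\leq\frac\epsilon2 .
\]
Hence $i_l\in\cI$ for at least half of the indices $l$. A union bound over the
set of these indices gives $1/\nu\leq2^K(|\cI|/N)^{K/2}$.
\end{IEEEproof}

The second lemma shows that, for such states, answering somewhat more than $K$
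questions is as hard as answering all of them. A measurement that works for a
random sample of questions must also work for fresh ones. Rademacher averages
were applied to the learning of quantum measurements in \cite{CHY}.

\begin{Lemma}\label{global}
Let $(\rho_i)_{i\in\cI}$ be states on $\CC^b$ that satisfy (\ref{dom}) with
$\epsilon\leq1$, and that have $k$-query decoders with errors
$\lambda_1,\lambda_2$. Suppose that $x=K\ln(2b)/k\leq1$. Then the same states
have a simultaneous decoder with errors $\lambda_1+\gamma$ and
$\lambda_2+\gamma$, where $\gamma=2\epsilon+15\sqrt x$.
\end{Lemma}
\begin{IEEEproof}
1. \emph{Reduction to an average.} Take weights $u_j\geq0$ and $v_{ij}\geq0$
($i\neq j$) of total sum $1$, one for each constraint in (\ref{errors}). Put
$\mu_j=u_j+\sum_iv_{ij}$ and, where $\mu_j>0$,
\[
 H_j=\frac{u_j\rho_j-\sum_iv_{ij}\rho_i}{\mu_j},\qquad
 c_j=\frac{u_j(1-\lambda_1)-\lambda_2\sum_iv_{ij}}{\mu_j}.
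\]
Compatible families form a compact convex set. By the minimax theorem it
therefore suffices to find, for each choice of weights, compatible tests with
\begin{equation}\label{goal}
 \sum_j\mu_j\tr H_jD_j\geq\sum_j\mu_jc_j-\gamma .
\end{equation}
We set $D_j=0$ if $\mu_j=0$, and ignore these $j$ from now on.

Define $H_j^+=u_j\widehat\rho_j/\mu_j$,
$H_j^-=\sum_iv_{ij}\widehat\rho_i/\mu_j$ and $\widehat H_j=H_j^+-H_j^-$. Then
$\|H_j-\widehat H_j\|_1\leq\epsilon$ and $H_j^++H_j^-\leq K\omega$. For a POVM
$M$ let
\[
 f_j(M)=\sum_y(\tr M_y\widehat H_j)_+ .
\]
This is the maximum of $\tr\widehat H_jD$ over all sums $D$ of elements of $M$.
So (\ref{goal}) follows once we find a single $M$ with
$\sum_j\mu_jf_j(M)\geq\sum_j\mu_jc_j-\gamma+\epsilon$. By hypothesis, the joint
POVM $M^\cQ$ of the tests for $\cQ$ satisfies
\begin{equation}\label{sample}
 f_j(M^\cQ)\geq c_j-\epsilon\qquad\text{for all }j\in\cQ .
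\end{equation}

2. \emph{A bound that is uniform in $M$.} Let
$\xi=\omega+\sum_j\mu_j(H_j^++H_j^-)$, so that $\tr\xi\leq3$. On the support of
$\xi$ put $h_j^\pm=\xi^{-1/2}H_j^\pm\xi^{-1/2}$ and $h_j=h_j^+-h_j^-$. Since
$0\leq h_j^\pm\leq K\1$, we have $\|h_j\|\leq K$ and
\[
 \sum_j\mu_jh_j^2\leq2\sum_j\mu_j\bigl((h_j^+)^2+(h_j^-)^2\bigr)
 \leq2K\sum_j\mu_j(h_j^++h_j^-)\leq2K\1 .
\]
Draw $j_1,\dots,j_k$ independently from $\mu$, and define
\[
 \Delta=\sup_{\varphi\geq0,\ \tr\varphi\leq1}
 \Bigl(\frac1k\sum_l(\tr\varphi h_{j_l})_+-\sum_j\mu_j(\tr\varphi h_j)_+\Bigr)
 \geq0 .
\]
The expression in brackets is positively homogeneous in $\varphi$. Evaluate it
at $\xi^{1/2}M_y\xi^{1/2}$ and sum over $y$. This gives, for every POVM $M$,
\begin{equation}\label{uniform}
 \frac1k\sum_lf_{j_l}(M)-\sum_j\mu_jf_j(M)\leq\Delta\tr\xi\leq3\Delta .
\end{equation}

Let $s_1,\dots,s_k$ be independent uniform signs. We symmetrise, and then apply
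the contraction principle \cite[Sec.~4.2]{LT} to the $1$-Lipschitz function
$z\mapsto z_+$:
\[
 \EE\Delta\leq\frac2k\EE\sup_\varphi\sum_ls_l(\tr\varphi h_{j_l})_+
 \leq\frac2k\EE\sup_\varphi\sum_ls_l\tr\varphi h_{j_l}
 \leq\frac2k\EE\Bigl\|\sum_ls_lh_{j_l}\Bigr\| .
\]
For independent centred Hermitian matrices $X_l$ of dimension at most $b$, with
$\|X_l\|\leq K$ and $\|\sum_l\EE X_l^2\|\leq v$, the matrix Bernstein
inequality \cite[Thm.~6.1.1]{Tropp} states that
$\EE\|\sum_lX_l\|\leq\sqrt{2v\ln(2b)}+\frac13K\ln(2b)$. Here $v=2Kk$, so
$\EE\Delta\leq4\sqrt x+\frac23x\leq5\sqrt x$.

3. \emph{Conclusion.} Take $\cQ=\{j_1,\dots,j_k\}$. By (\ref{sample}) and
(\ref{uniform}),
\[
 \EE\sum_j\mu_jf_j(M^\cQ)\geq\sum_j\mu_jc_j-\epsilon-15\sqrt x .
\]
Some realisation of $M^\cQ$ is therefore the required POVM.
\end{IEEEproof}

We return to the proof of (\ref{upper}). For $\kappa=0$ it follows from
(\ref{cover}). Let $\kappa>0$, $k=\lceil2^{\kappa n}\rceil$ and
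$0<\epsilon\leq1$, and set
\[
 K=\bigl\lfloor\epsilon^2k/\ln(2|B|^n)\bigr\rfloor=2^{n(\kappa-o(1))}.
\]
The convex hull of the output states of a code consists of outputs of
$\cN^{\otimes n}$, and a subcode of a $k$-query code is a $k$-query code. So
the two lemmas apply, with $\nu=\nu_n(\epsilon^2/16)$ and $x\leq\epsilon^2$.
Together with (\ref{cover}) they give, for every $\delta>0$ and large $n$,
\begin{equation}\label{master}
 \log\Nq_k(n,\lambda_1,\lambda_2)\leq
 2+2^{n(C_E(\cN)-\kappa+\delta)}
 +\log N_{\rm sim}(n,\lambda_1+17\epsilon,\lambda_2+17\epsilon).
\end{equation}
Take logarithms, divide by $n$ and let $n\to\infty$. Then let
$\lambda_1=\lambda_2$, $\epsilon$ and $\delta$ tend to $0$. This completes the
proof of Theorem~\ref{trade}.\hfill$\blacksquare$

\section{Cq-channels with a quantum link}
\label{CQ}
For a cq-channel alone, all the capacities above equal $C(W)$
\cite{Loeber,AW}. We now let one noiseless $d$-level system accompany each use
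of $W$.

\begin{Theorem}\label{hybrid}
Let $W$ be a cq-channel and $\cN=W\otimes\id_d$. For all $\kappa\geq0$ and all
$\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
\[
 \lim_{n\to\infty}\frac1n\log\log\Nq_{\lceil2^{\kappa n}\rceil}
 (n,\lambda_1,\lambda_2)=C(W)+\log d+(\log d-\kappa)_+ .
\]
For simultaneous codes the corresponding limit is $C(W)+\log d$.
\end{Theorem}
\begin{IEEEproof}
Simultaneous codes achieve $C(W)+\log d$ by Theorem~\ref{known}. So for the
direct part we may assume $\kappa<\log d$. Choose $\delta>0$ with
$2\delta<\log d-\kappa$. By the cq coding theorem \cite{Wilde} and Fano's
inequality, there are a block length $m$ and a set of input words such that a
uniformly chosen word $X$ has $I(X:B^m)\geq m(C(W)-\delta)$ and
$S(X|B^m)\leq m\delta$. Here $B^m$ is the output of $W^{\otimes m}$. Let
$\alpha$ be the uniform mixture of these words, tensored with $\1/d^m$. For the
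channel $\cN^{\otimes m}$,
\[
 I(\alpha)=I(X:B^m)+2m\log d,\qquad
 I_c(\alpha)=m\log d-S(X|B^m)>m(\kappa+\delta).
\]
Apply (\ref{lower}) to $\lfloor n/m\rfloor$ uses of $\cN^{\otimes m}$, with
exponent $m(\kappa+\delta)$. For large $n$ this allows at least
$\lceil2^{\kappa n}\rceil$ questions. The asymptotic rate is at least
$C(W)+2\log d-\kappa-2\delta$.

For the converse, note that $C_E(\cN)=C(W)+2\log d$. In view of (\ref{cover})
for $\kappa=0$ and of (\ref{master}) for $\kappa>0$, it suffices to bound the
rate of simultaneous codes by $C(W)+\log d$ whenever $\lambda_1+\lambda_2<1$.

Put $\epsilon=(1-\lambda_1-\lambda_2)/3$, fix $\delta>0$, and apply
Theorem~\ref{AEP} to $W$. The cq-channel $W'(x^n)=\Phi_n(\kb{x^n}{x^n})$
satisfies
\[
 \|W'(x^n)-W^{\otimes n}(x^n)\|_1\leq\epsilon,\qquad W'(x^n)\leq Y,\qquad
 \tr Y\leq2^{n(C(W)+\delta)} .
\]
Let $(M_y)$ be the joint POVM of a simultaneous code, and let $\Psi$ be the
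channel $W'\otimes\id_d^{\otimes n}$ followed by this measurement. Its Choi
operator is $\sum_yF_y^T\otimes\kb yy$, where
$F_y=(W'\otimes\id_d^{\otimes n})^*(M_y)$. Since $F_y$ is block diagonal in
$x^n$,
\[
 \|F_y\|=\max_{x^n,\psi}\tr M_y\bigl(W'(x^n)\otimes\kb\psi\psi\bigr)
 \leq\tr M_y(Y\otimes\1).
\]
Thus $J(\Psi)\leq\1\otimes Y'$ with $\tr Y'\leq d^n\tr Y$. The distributions
$\Psi(\pi_i)$ are pairwise at least
$2(1-\lambda_1-\lambda_2)-2\epsilon=4\epsilon$ apart. Lemma~\ref{net} now gives
$\ln N\leq O(n)\,2^{n(C(W)+\log d+\delta)}$.
\end{IEEEproof}

\begin{Corollary}\label{pure}
Suppose that all states $W(x)$ are pure, and let $k,\lambda_1,\lambda_2,r_n$ be
as in Theorem~\ref{dich} for $\cN=W\otimes\id_d$. Then $r_n\to C(W)+\log d$ if
$(\lambda_1,\lambda_2)\notin\Gamma_k$, and $r_n\to C(W)+2\log d$ if
$(\lambda_1,\lambda_2)$ is in the interior of $\Gamma_k$.
\end{Corollary}
\begin{IEEEproof}
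Purity gives $S_{\max}(W)=C(W)$, so $S_{\max}(\cN)\leq C(W)+\log d$ by
subadditivity. Combine Theorems~\ref{dich} and~\ref{hybrid}.
\end{IEEEproof}

\section{Conclusions}
\label{Concl}
We have determined how the identification capacity of a noiseless quantum
channel passes from its unrestricted to its simultaneous value. With fixed
tests and small errors, the whole transition takes place between $k=1$ and
$k=2$. With announced questions it is linear in $\frac1n\log k$ and ends at
$k=d^n$. So a receiver can answer exponentially many questions at rates above
$\log d$, but his test for one message must then depend on which other
messages he is asked about.

Several questions remain open. We have characterised the threshold of
Theorem~\ref{dich} by $\Gamma_k$, but evaluated it only for equal errors. We do
not know whether, for vanishing errors, pairwise compatibility forces the rate
down to $\Csim$ for every channel. This is open even for $W\otimes\id_d$ when
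$W$ has mixed outputs. Finally, the upper bound in (\ref{upper}) is attained
for $\kappa<I_c(\alpha)$, where $\alpha$ achieves $C_E$, and for
$\kappa\geq C_E-\Csim$. For a general noisy channel we have not determined
$C_\kappa$ between these ranges, nor evaluated $\Csim$.

\end{document}
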